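# Spectral Decomposition of Massive Graphs in Time Additive in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard solvers for $k$ extreme eigenpairs of a graph handle at least $k$ vectors of full length, so the rank multiplies the size of the graph in their running time. A warm start from clusters shortens the iteration but keeps this product. In this paper, we show that the product can be replaced by a sum. For every weighted graph with $m$ edges, all Laplacian eigenvalues up to $(\frac12-\varepsilon)\lambda_{k+1}$ can be computed to relative error $\varepsilon$ in time $(m+k^\omega)\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$, where $\omega$ is the matrix multiplication exponent. Eigenvectors are returned in factored form, no cluster structure is assumed, and an analogous result holds for adjacency matrices. With a larger power of $k$, the fraction $\frac12$ can be replaced by any constant below $1/\sqrt2$. We also compute all $n$ Laplacian eigenvalues of any graph to any fixed relative error in nearly linear time in $m$ plus truly subquadratic time in $n$. Finally, under a standard hypothesis on cycle detection, the product $mk$ is unavoidable at high precision, even when an almost exact warm start is given.

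## 1 Introduction

Many learning tasks on a graph begin by computing hundreds or thousands of eigenpairs at one end of its spectrum. Si, Shin, Dhillon and Parlett [23] proposed to accelerate this computation with smaller subproblems. Their method, MSEIGS, solves the eigenproblem on each cluster and uses the result to start block Lanczos. For $n$ vertices and $m$ edges its cost is $O(mk+nk^2)$, because the last stage still multiplies the whole graph by $k$ vectors. Sparsification reduces $mk$ to about $m+nk$ [17, 25], which is no gain on a sparse graph.

This leaves a basic question about the divide-and-conquer approach. Can all the work that depends on $k$ be confined to a small problem, so that the massive graph is processed only a polylogarithmic number of times?

We show that it can. Two random sets of roughly $k$ vertices select a small submatrix of a high power of the adjacency matrix. This submatrix determines the dominant eigenpairs, but computing it exactly would cost $mk$. Its entries are sums over walks, so we estimate it by sampling walks that are conditioned to start in one set and end in the other. Longer walks suppress the unwanted eigenvalues, but they also weaken the signal. When the unwanted eigenvalues are at most the square of the wanted ones, the two effects balance at about $n$ walks **in total**, whatever the value of $k$.

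For example, suppose that $m=O(n)$, $k=n^{0.4}$, and $\lambda_{k+1}\ge 2.1\lambda_k$ for the Laplacian. A solver that handles $k$ full vectors needs time at least $n^{1.4}$. Our method finds all $k$ eigenvalues to one percent, and a factored basis of eigenvectors, in nearly linear time. The same holds without an eigengap if only $O(k)$ eigenvalues lie below $2.1\lambda_k$, as on grids of fixed dimension.

Section 2 discusses earlier work. Section 3 presents the method, first at one scale and then at all scales. Section 4 treats the entire spectrum and the lower bound, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

Randomized subspace iteration and block Krylov methods use at least $k$ matrix-vector products [15, 20]. For Laplacians, the best general bound we know is $m+nk$, up to factors depending on $\log n$ and $\varepsilon$ [17, 25]; see also [5]. Sketching runs in input-sparsity time [4, 8], but its error depends on the Frobenius norm of the spectral tail, which for a sparse graph is typically of order $\sqrt n$. Spectral density methods bound a Wasserstein distance [10] or count eigenvalues up to relative error [21], so they do not locate the eigenvalue of a given index. The guarantees for coarsening in [19] depend on the degrees and spectrum of the graph. Subspace sparsification [18] requires access to the subspace that is to be preserved.

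The closest work is on sublinear-time clustering [7, 14, 16]. The idea of reading spectral information from long walks at sampled vertices comes from there. Those algorithms count collisions of walks. They test one eigenvalue across a large gap [7], or assume a planted clustering [14, 16], and their walks lengthen as the gap shrinks. We obtain each eigenvalue to relative error $\varepsilon$, on arbitrary weighted graphs and at every scale, with a dependence on $k$ equal to that of one dense eigenproblem.

We also borrow several tools. Sampling vertices by filtered row norms follows [22, 24]. Sampling entries of a nonnegative matrix product by conditioned walks is due to Cohen and Lewis [9], and weighting entries by row sums follows [1]. Section 4.1 builds on stochastic probing [12]. Section 4.2 extends the use of subgraph detection for spectral lower bounds in [21].

## 3 Additive-Time Spectral Decomposition

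We take $m\ge n$ and $\varepsilon\ge 1/n$, and count arithmetic operations. The notation $\tilde O_\varepsilon$ hides a fixed power of $\varepsilon^{-1}\log n$. Here $\omega$ is any constant above the matrix multiplication exponent, for instance $2.372$. Matrix norms are spectral unless marked otherwise. High probability means $1-n^{-c}$ for any chosen constant $c$.

### 3.1 Single-scale decomposition

Let $A$ be a symmetric nonnegative matrix with at most $m$ nonzeros, scaled so that $\|A\|\le1$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the magnitudes of its eigenvalues, and write $|A|=(A^2)^{1/2}$. We seek the eigenpairs of $|A|$ above a threshold $\theta$.

For a small absolute constant $c_0$ and a large one $C_0$, set
$$\theta_1=\theta+\frac\varepsilon4,\qquad b=\theta_1^2,\qquad \delta=\frac{c_0\varepsilon^4}{\log n},\qquad \zeta=\frac{\varepsilon^4\delta^2}{n},\qquad q=\frac{C_0\log n}{\delta^2}.$$
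Let $h$ be an even polynomial of degree $\tilde O_\varepsilon(1)$ that maps $[-1,1]$ into $[0,1]$, with $h(y)\le\zeta$ for $|y|\le\theta^2$ and $h(y)\ge1-\zeta$ for $b\le|y|\le1$.

**Divide Step:** A *sample* with probabilities $p_x$ keeps each vertex $x$ independently with probability $p_x$. We identify it with the matrix whose columns are $e_x/\sqrt{p_x}$ for the kept vertices. We draw a sample $S$ that preserves the dominant subspace. We then draw a sample $T$ that also controls the unwanted part of $A^tS$. The coarse matrix is $C=T^\top A^tS$.

**Conquer Step:** We estimate $C$ from *bridges*, which are walks of length $t$ from $T$ to $S$. We compute the SVD of the estimate and lift its right singular vectors by $h(A)S$. No iteration on a block of $k$ full vectors takes place.

**Algorithm 1: Single-scale decomposition**

*Input:* $A$, $\theta$ and $\varepsilon$. *Output:* approximate dominant eigenpairs of $|A|$.

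1. Compute $\ell_x$ between $\|h(A)e_x\|^2$ and twice that value. Put $\kappa=\min\{n,\,1+\sum_x\ell_x\}$.
2. Draw $S$ with probabilities $\min\{1,\,q(\ell_x+\kappa/n)\}$.
3. Let $t$ be the least positive even integer such that $a:=\theta_1^t\le\delta\sqrt{\kappa/n}$.
4. Let $E=(I-h(A)^2)A^tS$ and $\tau=2a^2\sqrt{n/\kappa}$. Compute $\ell'_x$ between $\|e_x^\top E\|^2/\tau^2$ and twice that value. Draw $T$ with probabilities $\min\{1,\,q(\ell_x+\ell'_x)\}$.
5. Use bridges (Lemma 6.2) to form $\bar C$ with $\|\bar C-T^\top A^tS\|\le\delta a$.
6. Let $s_1\ge\dots\ge s_k$ be the singular values of $\bar C$ that are at least $(\theta_1+\varepsilon/2)^t$, and let $V$ hold their right singular vectors. Return $\bar\sigma_i=\min\{s_i,1\}^{1/t}$ and the factors of $\bar U=h(A)SV$.

**Theorem 3.1.** *Let $\varepsilon\le\theta\le1-\varepsilon$ and $K=\#\{i:\sigma_i>\theta^2\}$. With high probability, Algorithm 1 runs in time $\tilde O_\varepsilon(m+K^\omega)$ and returns $k\ge\#\{i:\sigma_i\ge\theta+\varepsilon\}$ pairs. With $\bar\Sigma=\mathrm{diag}(\bar\sigma_i)$, they satisfy*
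$$\max_{i\le k}|\bar\sigma_i-\sigma_i|\le\varepsilon,\qquad \|\bar U^\top\bar U-I\|\le\varepsilon,\qquad \big\||A|\bar U-\bar U\bar\Sigma\big\|\le\varepsilon. \tag{1}$$
*Multiplying a vector by $\bar U$ or $\bar U^\top$ takes time $\tilde O_\varepsilon(m+K^2)$.*

Appendix 6.2 contains the proof. The algorithm is not told $K$. A factored output is necessary, since $\bar U$ has $nk$ entries.

### 3.2 Multi-scale decomposition

Now let $L$ be the Laplacian of a weighted graph, let $M=\mathrm{diag}(\mu)$ hold positive vertex masses, and put $H=M^{-1/2}LM^{-1/2}$. This includes the combinatorial and normalized Laplacians. We assume that weights, masses and thresholds lie between $n^{-O(1)}$ and $n^{O(1)}$. Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $H$, and $N(x)=\#\{i:\lambda_i<x\}$.

Small eigenvalues would require very long walks. We avoid these by building, for each scale, a sparse graph in which one step imitates a long walk in the original graph.

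**Theorem 3.2.** *For every weighted graph and threshold $\lambda$, let $K=N(2\lambda)$. With high probability, in time $\tilde O_\varepsilon(m+K^\omega)$, we can compute an integer $k\ge N((1-\varepsilon)\lambda)$, a matrix $\bar\Lambda=\mathrm{diag}(\bar\lambda_1,\dots,\bar\lambda_k)$ and a factored $n\times k$ matrix $\bar U$ such that*
$$\max_{i\le k}|\bar\lambda_i-\lambda_i|\le\varepsilon\lambda,\qquad \|\bar U^\top\bar U-I\|\le\varepsilon,\qquad \|H\bar U-\bar U\bar\Lambda\|\le\varepsilon\lambda.$$
*Both $\bar U$ and $\bar U^\top$ can be applied to a vector, to inverse-polynomial accuracy, in time $\tilde O_\varepsilon(m+K^2)$.*

The residual bound controls the principal angles used to measure quality in [23]. Suppose $j\le k$ and $\lambda_{j+1}-\lambda_j\ge\gamma\lambda$ with $\gamma\ge2\varepsilon$. By the $\sin\Theta$ theorem, all angles between the span of the first $j$ columns and the true eigenspace are $O(\varepsilon/\gamma)$.

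Running through the scales gives relative accuracy.

**Corollary 3.3.** *Given any weighted graph and $k<n$, with high probability we can compute $\bar\lambda_i=(1\pm\varepsilon)\lambda_i$ for every $i$ with $\lambda_i\le(\frac12-\varepsilon)\lambda_{k+1}$, in time $\tilde O_\varepsilon(m+k^\omega)$.*

Both statements are proved in Appendix 6.3. The factor 2 comes from using a single power of the matrix. Combining bridges of different lengths with signs lowers it.

**Theorem 3.4.** *Fix $\rho\in(\sqrt2,2]$ and let $\beta=\arcsin(1/\rho)/\arccos(1/\rho)<1$. With probability at least $0.9$, the output of Theorem 3.2 can be obtained with $K=N(\rho\lambda)$ in time*
$$\tilde O_\varepsilon\big(m+K^\omega+K^2n^\beta\big)\le\tilde O_\varepsilon\big(m+K^{2/(1-\beta)}\big).$$

See Appendix 6.4.

## 4 The Entire Spectrum and High Precision

### 4.1 All eigenvalues in subquadratic time

When all $n$ eigenvalues are wanted, there is no smaller coarse problem. Sparsifying the graph and computing exact traces of polynomial filters takes time $\tilde O_\varepsilon(m+n^2)$. Nonnegativity lets us beat this bound with no assumption on the spectrum.

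**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every weighted graph, with high probability we can compute $\bar\lambda_i=(1\pm\varepsilon)\lambda_i$ for all $i=1,\dots,n$ in time $\tilde O_\varepsilon(m+n^{2-c\varepsilon})$.*

The argument is in Appendix 6.5.

### 4.2 A lower bound at high precision

Block Lanczos has a logarithmic dependence on $1/\varepsilon$ when there is a gap, whereas ours is polynomial. Our last result indicates that this is the price of removing the product $mk$. It uses the *cycle hypothesis* [3]: for every $\gamma>0$ there is an $\ell$ such that no randomized word-RAM algorithm detects a directed $\ell$-cycle in $m$-edge graphs in time $O(m^{2-\gamma})$.

**Theorem 4.2.** *Assume the cycle hypothesis. For no constants $\gamma>0$ and $C$ can the $k$ dominant eigenvalues be computed to error $\varepsilon$ in time $(mk^{1-\gamma}+k^C)\,\mathrm{polylog}(n/\varepsilon)$. This holds even for $A=D+\Delta$, where $D$ is a diagonal $0/1$ matrix of rank $k$ and $\Delta$ is symmetric and nonnegative with $\|\Delta\|\le1/n$.*

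The reduction is in Appendix 6.6. On these instances the eigenvectors of $D$, which form the warm start of [23], are already within angle $O(1/n)$ of the dominant subspace.

## 5 Conclusions

At any fixed accuracy, the low eigenpairs of a weighted graph cost nearly linear time plus one dense problem. Up to polylogarithmic factors, the order of that problem is the number of eigenvalues below twice the threshold. At high precision, the term $mk$ in MSEIGS is conditionally optimal. We do not know whether the ratio $\sqrt2$ in Theorem 3.4 can be brought arbitrarily close to 1. Our results are asymptotic: the powers of $\varepsilon^{-1}\log n$ are large, and we have not implemented the algorithms.

## References

[1] D. Achlioptas, Z. Karnin, and E. Liberty. Near-optimal entrywise sampling for data matrices. In *NIPS*, 2013.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

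[3] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *ICALP*, 2019.

[4] A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. In *SODA*, 2013.

[5] S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. arXiv:1911.07306.

[6] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. arXiv:1912.08805.

[7] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, and Y. Peres. Testing graph clusterability: Algorithms and lower bounds. In *FOCS*, 2018.

[8] K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

[9] E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *J. Algorithms*, 1999.

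[10] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. Approximating the spectrum of a graph. In *KDD*, 2018.

[11] D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. In *STOC*, 2017.

[12] A. Frommer, M. Rinelli, and M. Schweitzer. Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices. *Math. Comp.*, 2025.

[13] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In *STOC*, 2019.

[14] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, and C. Sohler. Spectral clustering oracles in sublinear time. In *SODA*, 2021.

[15] N. Halko, P. G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.*, 2011.

[16] M. Kapralov, E. Kochetkova, and W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.

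[17] I. Koutis, A. Levin, and R. Peng. Faster spectral sparsification and numerical algorithms for SDD matrices. *ACM Trans. Algorithms*, 2016.

[18] H. Li and A. Schild. Spectral subspace sparsification. In *FOCS*, 2018.

[19] A. Loukas and P. Vandergheynst. Spectrally approximating large graphs with smaller graphs. arXiv:1802.07510.

[20] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In *NIPS*, 2015.

[21] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. arXiv:1704.04163.

[22] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst. Random sampling of bandlimited signals on graphs. *Appl. Comput. Harmon. Anal.*, 2018.

[23] S. Si, D. Shin, I. S. Dhillon, and B. N. Parlett. Multi-scale spectral decomposition of massive graphs. In *NIPS*, 2014.

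[24] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[25] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[26] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## 6 Appendix

### 6.1 Tools and lemmas

We use the following known results. The randomized ones hold with high probability.

- **Step polynomials [13].** For $-1\le u<v\le1$ and $0<\zeta\le\frac12$, there is an efficiently computable polynomial of degree $O(\log(1/\zeta)/(v-u))$ that maps $[-1,1]$ into $[0,1]$, is at most $\zeta$ on $[-1,u]$, and is at least $1-\zeta$ on $[v,1]$. Substituting $y^2$ gives the even filter $h$.
- **Row norms [24].** Products of a matrix with $O(\log n)$ random vectors give all its squared row norms within a factor of 2.
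- **Matrix Bernstein [26].** Consider independent centered random matrices with at most $n$ rows and columns, each of norm at most $u$. If both variance matrices of their sum have norm at most $v$, the sum has norm $O(\sqrt{v\log n}+u\log n)$.
- **Dense problems [6].** An SVD of order $d$ can be computed to error $n^{-O(1)}$ in time $\tilde O(d^\omega)$. This error is absorbed in the errors below.
- **Schur complements [11].** In time $\tilde O(m+n/\xi^2)$ we can find a Laplacian with $\tilde O(n/\xi^2)$ edges that approximates a specified Schur complement of a Laplacian spectrally within a factor $1\pm\xi$.
- **Linear systems [25].** Symmetric diagonally dominant systems can be solved to inverse-polynomial accuracy in time $\tilde O(m)$.

**Lemma 6.1.** *Let $B$ have $n$ rows, at most $n$ columns, and norm at most 1. If $S$ is a sample with $p_x\ge\min\{1,q\|e_x^\top B\|^2\}$, then with high probability $\|B^\top(SS^\top-I)B\|\le\delta$.*

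*Proof.* Rows with $p_x=1$ contribute nothing. Every other centered summand has norm at most $1/q$, and the total variance is at most $\|B\|^2/q$. Apply matrix Bernstein. ∎

Let $U$ hold orthonormal eigenvectors of $A$ with $\sigma_i>b$, and let $\Sigma$ be the diagonal matrix of these magnitudes. Call a sample $S$ *good* if the conclusion of Lemma 6.1 holds for $B=h(A)$. Write $J_S=S^\top U$. Since $U=h(A)Uh(\Sigma)^{-1}$ and $\zeta\le\delta$, a good sample satisfies
$$\|h(A)S\|\le2,\qquad \|J_S^\top J_S-I\|=O(\delta),\qquad \|h(A)SJ_S-U\|=O(\delta). \tag{2}$$

**Lemma 6.2.** *Let $C=T^\top A^tS$ have at most $d$ rows and at most $d$ columns.*

*(a) For nonnegative vectors $u,v$, after $O(tm)$ preprocessing we can draw $(i,j)$ with probability proportional to $u_iC_{ij}v_j$ in time $O(t\log n)$.*

*(b) If $\|C\|\le2$ and $0<\xi\le1$, then $O(d\,\xi^{-2}\log n)$ draws give $\bar C$ with $\|\bar C-C\|\le\xi$, with high probability.*

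*Proof.* (a) Compute $f_s=A^sSv$ for $0\le s\le t$. Choose $i$ with probability proportional to $u_i(T^\top f_t)_i$ and start at its vertex. From $x$, with $s$ steps left, move to $y$ with probability $A_{xy}f_{s-1}(y)/f_s(x)$. These distributions can be stored as prefix sums in time $O(tm)$. The walk ends in the support of $f_0$, hence at the vertex of some column $j$ of $S$. The factors $f_s$ telescope, and summing over walks gives the stated law.

(b) Let $r=C\mathbf 1$, $c=C^\top\mathbf 1$ and $w_{ij}=1+r_i+c_j$. Then
$$\Gamma:=\sum_{i,j}C_{ij}w_{ij}=\mathbf 1^\top C\mathbf 1+\|r\|^2+\|c\|^2\le10d.$$
If $\Gamma=0$, return zero. Otherwise the law $C_{ij}w_{ij}/\Gamma$ is a mixture of three laws from (a). Draw $(i,j)$ from it and put $Y=\Gamma e_ie_j^\top/w_{ij}$. Then $\mathbb EY=C$ and $\|Y\|\le\Gamma$. The matrix $\mathbb EYY^\top$ is diagonal, with entries $\Gamma\sum_jC_{ij}/w_{ij}\le\Gamma$, and likewise for $\mathbb EY^\top Y$. Apply matrix Bernstein to the average of independent copies. ∎

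The next lemma recovers eigenpairs from the coarse matrix. The wanted singular values range from $a$ to 1, and $a$ can be far smaller than the distortion $\delta$ of the samples. We therefore compare matrix logarithms.

**Lemma 6.3.** *Let $0<b<\theta_1\le1-\varepsilon/2$. Let $g$ be positive and increasing on $(b,1]$, with $g(1)=1$ and $(\log g)'\ge1$ on $[\theta_1,1]$. Put $a=g(\theta_1)$. Suppose that $S$ and $T$ are good, that*
$$\|\bar C-J_T\,g(\Sigma)J_S^\top\|=O(\delta a), \tag{3}$$
*and that $\delta\log(2/a)$ is at most a sufficiently small constant times $\varepsilon^4$. Keep the singular values $s_i\ge g(\theta_1+\varepsilon/2)$ of $\bar C$, with right singular vectors $V$. Then $\bar\sigma_i=g^{-1}(\min\{s_i,1\})$ and $\bar U=h(A)SV$ satisfy (1), and every index with $\sigma_i\ge\theta_1+3\varepsilon/4$ is kept.*

*Proof.* **Logarithms.** Let $Q$ be the orthonormal polar factor of $J_S$, and set
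$$P=I+Q\big((J_S^\top J_S)^{1/2}-I\big)Q^\top,\qquad G=\bar C^\top\bar C,\qquad G_0=Qg(\Sigma)^2Q^\top.$$
Then $J_S^\top=Q^\top P$ and $\|P-I\|=O(\delta)$. By (2) and (3), every vector $v$ satisfies
$$\|\bar Cv\|=(1\pm O(\delta))\,\|g(\Sigma)Q^\top Pv\|\pm O(\delta a)\|v\|.$$
Hence, for $u\ge a^2$, the matrix $G+uI$ lies between $(1\pm O(\delta))P(G_0+uI)P$ in the semidefinite order. Inverting gives
$$\|(G+uI)^{-1}-(G_0+uI)^{-1}\|=O(\delta/u).$$
For $u\ge1$ this norm is also at most $\|G-G_0\|/u^2=O(\delta/u^2)$. Since $\log(1+y/a^2)=\int_{a^2}^\infty\big(u^{-1}-(y+u)^{-1}\big)du$, we obtain
$$\|\log(I+G/a^2)-\log(I+G_0/a^2)\|=O(\delta\log(2/a)). \tag{4}$$

**Undoing the filter.** Put $\psi(y)=\log(1+g(y)^2/a^2)$. Then $\psi(\theta_1)=\log2$, and $\psi'\ge1$ on $[\theta_1,1]$. Define a continuous function $\phi$ as follows. It vanishes up to $\log 2$ and satisfies $\phi(\psi(y))=y-\theta_1$ for $y\in[\theta_1,1]$. It is constant on $[\psi(1),\psi(1)+2]$, then falls to zero with slope $-1$ and stays there. Thus $\int(\phi')^2\le2$.

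For symmetric $X,Y$ we have $\|e^{i\xi X}-e^{i\xi Y}\|\le\min\{2,|\xi|\,\|X-Y\|\}$. Fourier inversion, Cauchy–Schwarz and Plancherel therefore give $\|\phi(X)-\phi(Y)\|=O(\|X-Y\|^{1/2})$. Apply this to (4). The matrix $Z=\phi(\log(I+G/a^2))$ satisfies
$$\|Z-Q(\Sigma-\theta_1I)_+Q^\top\|\le\eta, \tag{5}$$
where $\eta=O(\sqrt{\delta\log(2/a)})$ is at most a small constant times $\varepsilon^2$.

**Eigenvalues.** Since $\|\bar C\|\le2$, the columns of $V$ are exactly the eigenvectors of $Z$ with eigenvalue $z_i\ge\varepsilon/2$, and $\bar\sigma_i=\theta_1+z_i$. By (5) and Weyl's inequality, $|z_i-(\sigma_i-\theta_1)_+|\le\eta$. This proves the eigenvalue bound and the claim about kept indices.

**Eigenvectors.** Let a subscript $+$ restrict $U,Q,\Sigma$ to the indices with $\sigma_i>\theta_1$, and put $Y=Q_+^\top V$. Multiplying the matrix in (5) by $V$ and using $z_i\ge\varepsilon/2$ gives
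$$\|V-Q_+Y\|\le2\eta/\varepsilon,\qquad \|\Sigma_+Y-Y\bar\Sigma\|\le\eta.$$
In particular, $\|Y^\top Y-I\|\le(2\eta/\varepsilon)^2$. By (2) and $\|Q-J_S\|=O(\delta)$, we also have $\|\bar U-U_+Y\|=O(\delta+\eta/\varepsilon)$. The remaining inequalities in (1) follow. ∎

### 6.2 Proof of Theorem 3.1

*Proof.* The choice of $t$ gives $t=\tilde O_\varepsilon(1)$ and
$$\varepsilon^2\delta\sqrt{\kappa/n}\le a\le\delta\sqrt{\kappa/n},\qquad \zeta\le a^2=b^t. \tag{6}$$
Thus $\|(I-h(A)^2)A^t\|\le2a^2$. Also $\|S\|^2\le n/\kappa$, so $\|E\|\le\tau\le2\delta a$. By Lemma 6.1, both samples are good with high probability. The same lemma, applied conditionally on $S$ with $B=E/\tau$, gives $\|T^\top E\|\le2\tau$.

Let $B_0=A^t(I-UU^\top)$, so that $\|B_0\|\le a^2$. As $t$ and $h$ are even,
$$A^t=U\Sigma^tU^\top+h(A)B_0h(A)+(I-h(A)^2)A^t-U(I-h(\Sigma)^2)\Sigma^tU^\top.$$
Multiply by $T^\top$ on the left and by $S$ on the right. By (2), the last three terms have norms at most $4a^2$, $2\tau$ and $O(\zeta)$. Hence
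$$\|C-J_T\Sigma^tJ_S^\top\|=O(\delta a).$$
In particular $\|C\|\le2$, so Lemma 6.2(b) implements Step 5, and (3) holds with $g(y)=y^t$. By (6), $\log(2/a)=O(\log(n/c_0))$. For small $c_0$, Lemma 6.3 now gives all the accuracy claims.

For the running time, note that $\kappa\le1+2(K+n\zeta^2)\le2K+3$. With high probability $S$ has $d_S=O(q\kappa)$ columns. Since $\sum_x\ell'_x\le2\|E\|_F^2/\tau^2\le2d_S$, the sample $T$ has $O(q^2\kappa)$ columns with high probability. The row norm estimates cost $\tilde O_\varepsilon(m)$. By (6), the number of bridges is
$$O\!\left(\frac{q^2\kappa\log n}{\delta^2a^2}\right)=\tilde O_\varepsilon(n).$$
The SVD costs $\tilde O_\varepsilon(\kappa^\omega)$. Applying the three factors of $\bar U$ costs $\tilde O_\varepsilon(m+\kappa^2)$. ∎

### 6.3 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma 6.4.** *Given $s>0$ and $0<\xi\le\frac12$, in time $\tilde O(m+n/\xi^2)$ we can construct a symmetric matrix $A$ with $\tilde O(n/\xi^2)$ nonzeros such that, with high probability, $A$ is nonnegative and*
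$$0\preceq A\preceq I,\qquad A\sqrt\mu=\sqrt\mu,\qquad \|2(I-A)-H(H+sI)^{-1}\|\le\xi.$$

*Proof.* Attach a new leaf to each vertex $x$ by an edge of weight $s\mu_x$. The Schur complement onto the leaves is
$$sM-s^2M(L+sM)^{-1}M=sM^{1/2}H(H+sI)^{-1}M^{1/2}.$$
Approximate it within a factor $1\pm\xi$ by a sparse Laplacian $L'$, component by component. Put $A=I-\frac1{2s}M^{-1/2}L'M^{-1/2}$. The three displayed properties are immediate. The off-diagonal entries of $A$ are nonnegative because $L'$ is a Laplacian, and the diagonal entries are nonnegative because $A\succeq0$. ∎

*Proof of Theorem 3.2.* It suffices to obtain errors $O(\varepsilon)$ for small $\varepsilon$. Apply Lemma 6.4 with $s=\lambda/\varepsilon$ and $\xi=\varepsilon^3$. The matrix $\hat H=2s(I-A)$ is within $\varepsilon^2\lambda$ of $sH(H+sI)^{-1}$, so its eigenvalues satisfy
$$\hat\lambda_i=\frac{\lambda_i}{1+\lambda_i/s}\pm\varepsilon^2\lambda.$$
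Consequently $|\hat\lambda_i-\lambda_i|=O(\varepsilon\lambda)$ whenever either number is at most $3\lambda$. Moreover, for $1\le\rho\le2$,
$$\#\{i:\hat\lambda_i<(\rho-5\varepsilon)\lambda\}\le N(\rho\lambda). \tag{7}$$

Choose $\theta>0$ with $2s(1-\theta^2)=(2-5\varepsilon)\lambda$. By (7), at most $K$ eigenvalues of $A$ exceed $\theta^2$. Also $(1-\frac52\varepsilon)\lambda\le2s(1-\theta)\le2\lambda$. Apply Theorem 3.1 with accuracy $\varepsilon^2$, call its basis $\hat U$, and put $\bar\lambda_i=2s(1-\bar\sigma_i)\in[0,2\lambda]$. Every index with $\lambda_i\le(1-O(\varepsilon))\lambda$ is returned, each returned eigenvalue has error $O(\varepsilon\lambda)$, and $\|\hat H\hat U-\hat U\bar\Lambda\|\le2\varepsilon\lambda$.

Finally, set $\bar U=s(H+sI)^{-1}\hat U$. Then, in norm,
$$H\bar U=\hat U\bar\Lambda+O(\varepsilon\lambda),\qquad \hat U-\bar U=H\bar U/s=O(\varepsilon).$$
These give the residual and orthogonality bounds. Applying the extra factor takes one solve with $L+sM$. ∎

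*Proof of Corollary 3.3.* The zero eigenvalues are counted by the connected components. The others lie between $n^{-O(1)}$ and $n^{O(1)}$. Cover this range by a geometric grid of ratio $1+\varepsilon/2$. At each grid point run Theorem 3.2 with accuracy $\varepsilon/2$, aborting any run that exceeds the time allowed for $K=k$. For each $i$, use the smallest grid point that returns index $i$.

Suppose $0<\lambda_i\le(\frac12-\varepsilon)\lambda_{k+1}$. The first grid point with $(1-\varepsilon/2)\lambda>\lambda_i$ satisfies
$$\lambda\le\frac{\lambda_i}{1-\varepsilon}\le\min\{2\lambda_i,\ \lambda_{k+1}/2\}.$$
So this run finishes and returns index $i$ with error at most $\varepsilon\lambda_i$. The same error bound holds for any earlier run that returns it. ∎

### 6.4 Proof of Theorem 3.4

*Proof.* Use the matrix $A$ from the proof of Theorem 3.2, and set
$$x_*=\tfrac12(\rho-5\varepsilon)\varepsilon,\qquad x_0=(1-\varepsilon)x_*,\qquad b=1-x_0,\qquad \theta_1=1-x_0/\rho.$$
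By (7), at most $K$ eigenvalues of $A$ exceed $1-x_*$. Define $\delta,\zeta,q$ as in Section 3.1 with $\varepsilon^2$ in place of $\varepsilon$, and let $h$ make its transition between $1-x_*$ and $b$. Draw $S$ and $T$ independently, both with probabilities $p_x=\min\{1,q\ell_x\}$. They are good with high probability, and $\sum_xp_x=\tilde O_\varepsilon(K)$.

**The filter.** Let $\alpha=\arccos(1/\rho)$. Choose $\nu=O(\log n)$ so that $\cosh(\nu\alpha)=\sqrt n/\delta^2$, and define
$$g(y)=\frac{\cosh\big(\nu\arccos\frac{1-y}{x_0}\big)}{\cosh(\nu\pi/2)}.$$
On $[0,b]$ the arccosine is imaginary, so $|g|\le g_0:=1/\cosh(\nu\pi/2)$. On $(b,1]$ the function is positive and increases to 1. On $[\theta_1,1]$ we have $(\log g)'\ge\nu\tanh(\nu\alpha)\ge1$. For $a=g(\theta_1)$,
$$g_0\sqrt n=\delta^2a,\qquad a^{-1}\le e^{\nu(\pi/2-\alpha)}\le(2\sqrt n/\delta^2)^\beta. \tag{8}$$

Because $\cosh$ is even, $\cosh(\nu\arccos z)$ is analytic off $(-\infty,-1]$. The identity $\operatorname{Re}\cos(u+iv)=\cos u\cosh v$ shows that $\operatorname{Re}z\ge-1/\nu$ implies $\operatorname{Re}\arccos z\le\frac\pi2+\frac\pi{2\nu}$. Hence $|g|\le e^{\pi/2}<5$ on the disc $|y|\le1+x_0/\nu$.

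By Cauchy's estimate, the Taylor coefficients of $g$ satisfy $|c_j|\le5(1+x_0/\nu)^{-j}$. So $\sum_j|c_j|=\tilde O_\varepsilon(1)$, and a Taylor polynomial $\tilde g$ of degree $J=\tilde O_\varepsilon(1)$ is within $g_0$ of $g$ on $[0,1]$.

**The coarse matrix.** Put $C=T^\top\tilde g(A)S$ and $B=\tilde g(A)-Ug(\Sigma)U^\top$, so that $\|B\|\le2g_0$. Independence of the samples and (8) give
$$\mathbb E\|T^\top BS\|_F^2\le\|B\|_F^2\le4\delta^4a^2.$$
Thus $\|C-J_Tg(\Sigma)J_S^\top\|\le\delta a$ with probability $1-O(\delta^2)$.

Let $\Gamma=\sum_{j\le J}|c_j|\,\mathbf 1^\top T^\top A^jS\mathbf 1$. Then
$$\mathbb E\Gamma=\sum_{j\le J}|c_j|\,\sqrt p^{\,\top}A^j\sqrt p\le\Big(\sum_j|c_j|\Big)\sum_xp_x=\tilde O_\varepsilon(K),$$
so $\Gamma=\tilde O_\varepsilon(K)$ with probability $1-\delta$.

Using Lemma 6.2(a), draw $(j,i,i')$ with probability $|c_j|(T^\top A^jS)_{ii'}/\Gamma$ and record $\mathrm{sign}(c_j)\,\Gamma e_ie_{i'}^\top$. The mean $\bar C$ of $R$ records satisfies $\mathbb E\|\bar C-C\|_F^2\le\Gamma^2/R$. Take $R=\lceil\Gamma^2/(\delta^4a^2)\rceil$, which is $\tilde O_\varepsilon(K^2n^\beta)$ by (8). Then (3) holds with probability $1-O(\delta)$.

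Apply Lemma 6.3 with accuracy $\varepsilon^2$. Since $2s(1-\theta_1)=(1-O(\varepsilon))\lambda$, the proof ends as for Theorem 3.2. The second time bound follows from Young's inequality, $K^2n^\beta\le n+K^{2/(1-\beta)}$, and from $2/(1-\beta)\ge4$. ∎

### 6.5 Proof of Theorem 4.1

*Proof.* Cover the nonzero spectrum by the grid $t_j=(1+\varepsilon)^jt_0$. Let $k_j$ be the number of eigenvalues in the window $(t_j,t_{j+1})$. We first estimate the counting function at each window.

**Two filters.** Apply Lemma 6.4 with $s=t_j$ and $\xi=\varepsilon/100$. There is a known interval of length $\Omega(\varepsilon)$, just below $3/4$, that separates the eigenvalues of $A$ with $\lambda_i\le t_j$ from those with $\lambda_i\ge t_{j+1}$. Take two step polynomials for this interval: $f$ with error $n^{-2}$, and $p$ with error $\delta=n^{-c\varepsilon}$. Then
$$\#\{i:\lambda_i\le t_j\}-\tfrac1n\le\operatorname{tr}f(A)\le N(t_{j+1})+\tfrac1n,\qquad \|f(A)-p(A)\|_F^2\le n\delta^2+k_j.$$
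If $\delta>\frac12$, the time bound allows us to compute the trace exactly, so assume $\delta\le\frac12$.

The polynomial $p=\sum_lc_ly^l$ has degree $J=O(c\log n)$. By Bernstein's growth inequality, it is bounded by $(1+\sqrt2)^J$ on the unit disc, so $\Gamma:=\sum_l|c_l|\le5^J$. Choose $c$ small enough that $\Gamma\le n^{1/4}$ and $\delta\ge n^{-1/4}$. Put $r=\lceil n\delta\rceil$.

**Heavy pairs.** The matrix $P=\Gamma^{-1}\sum_l|c_l|\,M^{-1/2}A^lM^{1/2}$ is stochastic, and one step of it can be sampled by a walk of length at most $J$. Symmetry and nonnegativity of $A$ give
$$p(A)_{xy}^2\le\Gamma^2P_{xy}P_{yx}.$$
Draw $O(r\log n)$ independent steps of $P$ from every vertex. Join distinct $x$ and $y$ if each was reached from the other. This graph has maximum degree $d=O(r\log n)$. With high probability it contains every pair with $\min\{P_{xy},P_{yx}\}\ge1/r$. In that case the sum of $P_{xy}P_{yx}$ over the unjoined ordered pairs $x\ne y$ is at most $2n/r$.

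**Probing.** Color the vertices one at a time from a palette of $d+r$ colors, choosing uniformly among the colors not yet used by a neighbor. Joined vertices get different colors, and any other pair shares a color with probability at most $1/r$.

Give the vertices independent random signs, and sum $v^\top f(A)v$ over the signed indicator vectors $v$ of the color classes. This is an unbiased estimate of $\operatorname{tr}f(A)$, with variance at most
$$\frac2r\sum_{x\ne y\text{ unjoined}}f(A)_{xy}^2\le\frac4r\Big(\frac{2n\Gamma^2}r+n\delta^2+k_j\Big)\le12+\frac{4k_j}r.$$
A median of means over $O(\log n)$ repetitions therefore gives, with high probability, a number $\bar N_j$ such that
$$\#\{i:\lambda_i\le t_j\}-\eta_j\le\bar N_j\le N(t_{j+1})+\eta_j,\qquad \eta_j=\tfrac14\sqrt{1+k_j/r}.$$
Over all windows, the cost is $\tilde O_\varepsilon(m+nr)$.

**Locating each eigenvalue.** Say that window $j$ votes that $\lambda_i$ is higher if $\bar N_j<i-\frac12$, and votes that it is lower otherwise. Always $\eta_j<r$, and $\eta_j<\frac12$ unless $k_j>r$.

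A window with $t_{j+1}\le\lambda_i$ can thus vote wrongly only if $k_j>r$ and $i-1-N(t_{j+1})<r$. Two such windows cannot both vote wrongly, because the higher one contains more than $r$ eigenvalues, which contradicts the second condition for the lower one. Symmetrically, at most one window with $t_j\ge\lambda_i$ votes wrongly.

The number of votes for "higher" therefore locates each nonzero $\lambda_i$ within three grid steps. Rescaling $\varepsilon$ finishes the proof. ∎

### 6.6 Proof of Theorem 4.2

*Proof.* Suppose such an algorithm exists. We may assume $\gamma\le1\le C$. Fix $\ell$. By color-coding [2], it suffices to detect an $\ell$-cycle in a digraph with $O(m)$ vertices, arranged in layers $V_0,\dots,V_{\ell-1}$, whose arcs go from each layer to the next cyclically. Subdividing one layer of arcs if necessary, we may assume that $\ell\ge3$ is odd.

Split $V_0$ into $O(m/k)$ groups of size at most $k=\lceil m^{1/C}\rceil$. For one group, delete the arcs incident to the rest of $V_0$. Let $B$ be the $n\times n$ undirected adjacency matrix of the resulting graph, and let $D$ be the diagonal indicator of the group.

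For complex $|\eta|\le1/(4n)$, let $F(\eta)$ be the sum of the eigenvalues of $D+\eta B$ inside the circle $|z-1|=\frac12$. This function is analytic and bounded by $2n$. Expanding $\log\det(zI-D-\eta B)$ and integrating by parts shows that its coefficient of $\eta^j$, for $j\ge1$, is
$$\frac1{2\pi i}\oint_{|z-1|=1/2}\frac1j\operatorname{tr}\big[\big((zI-D)^{-1}B\big)^j\big]\,dz.$$

The trace is a weighted sum over closed walks of length $j$. There are no odd closed walks shorter than $\ell$, and those of length $\ell$ go once around the layers. Each directed $\ell$-cycle through the group yields $2\ell$ such walks. Each has weight $1/((z-1)z^{\ell-1})$, whose residue at 1 is 1. So if there are $X$ such cycles, the coefficient of $\eta^\ell$ is $2X$. For $\eta=(8n)^{-\ell}$, Cauchy's estimate gives
$$|F(\eta)-F(-\eta)-4X\eta^\ell|\le8n(4n\eta)^{\ell+2}<\eta^\ell.$$

The matrices
$$D+\eta B\qquad\text{and}\qquad\begin{bmatrix}D&\eta B\\ \eta B&D\end{bmatrix}$$
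have the form stated in the theorem. Their dominant eigenvalues sum to $F(\eta)$ and $F(\eta)+F(-\eta)$, respectively. Two calls with $\varepsilon=\eta^\ell/(10k)$ therefore decide whether $X=0$. Repetition makes the failure probability negligible.

Over all groups, the time is
$$\tilde O\big((m/k)(mk^{1-\gamma}+k^C)\big)=\tilde O(m^{2-\gamma/C}).$$
The exponent does not depend on $\ell$, which contradicts the cycle hypothesis. ∎
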